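# Forgetful Synthesis for Epistemic Temporal Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-agent synthesis for the epistemic temporal logic KLTL when the knowledge operator refers to the current memory state of the synthesized controller. A specification can then require the controller to forget. Under the usual perfect-recall semantics, the problem is 2EXPTIME-complete. We show that under the memory semantics it is undecidable for deterministic controllers, already for the formula $(\neg K\,\mathit{secret})\,\mathcal U\,\mathit{goal}$. KLTL synthesis remains undecidable for every fixed bound on the number of choices that the controller has at each step.

Decidability returns if the controller is a finite nondeterministic machine with no such bound, required to be correct for all its choices. We give a Safraless procedure for this problem, for full KLTL, and prove that the problem is 2EXPTIME-complete. The procedure extends to the nested and common knowledge of further agents whose finite-state implementations are fixed. For single-agent formulas in which knowledge occurs only positively, all these notions of realizability coincide with the perfect-recall one.

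## 1 Introduction

Reactive synthesis turns a temporal specification into a controller that satisfies it against every behaviour of the environment [15]. When the controller sees only part of the environment, many requirements concern the information it holds. They can be written in KLTL, the extension of linear temporal logic (LTL) by a knowledge operator $K$.

*Synthesis with perfect recall.* Van der Meyden and Vardi [11] proved that single-agent KLTL synthesis is 2EXPTIME-complete and that finite-state controllers suffice. Bozianu, Dima and Filiot [3] designed and implemented a procedure for the positive fragment, where $K$ is never negated. Their procedure is Safraless, meaning that it avoids the determinization of automata on infinite words [10,19,7]. With two agents the problem is undecidable, even if one sees everything and the other nothing [12].

These works on KLTL compute knowledge from the complete history of observations. The synthesized machine does not keep that history. The difference matters as soon as $K$ is negated. Consider the requirement "read an identifier, act on it, and afterwards do not know it". Under perfect recall it cannot be met, whereas a real controller meets it by erasing a register.

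*The knowledge of an implementation.* In the standard theory of knowledge in distributed systems, an agent knows what its local state implies [6]. The local state of a synthesized machine is its memory. With this *memory semantics*, $\neg K\,\mathit{secret}$ says that someone who has the program and reads the memory cannot deduce the secret. The synthesis procedure must now choose what the controller remembers as well as what it does.

Van der Meyden and Vardi discuss the knowledge encoded in the states of their perfect-recall solutions [11, Sect. 5]. Synthesis has also been studied with local states fixed in advance [8], and against an observer of the input and output signals [9]. In cryptography, history-independent data structures are designed to hide their past from a reader of the memory [13]. To our knowledge, the decidability of synthesis under the memory semantics has not been determined.

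*Contributions.* The *degree* of a machine is the largest number of choices it has at a step, so deterministic machines have degree 1. We prove the following for the memory semantics.

1. Realizability by a deterministic machine is undecidable for one agent and the single formula $(\neg K\,\mathit{secret})\,\mathcal U\,\mathit{goal}$ (Theorem 3). For every fixed degree, realizability is undecidable for some fixed formula (Theorem 4).
2. Realizability by a finite machine of unrestricted degree is 2EXPTIME-complete for full KLTL, and is decided by a Safraless procedure (Theorem 5). Further agents with fixed finite-state implementations, and common knowledge, can be added within the same complexity (Theorem 6).
3. For positive KLTL formulas, neither forgetting nor nondeterminism changes what is realizable (Theorem 2).

Under perfect recall, the positivity restriction of [3] simplifies the algorithm for a problem that is decidable anyway. For the knowledge of the deterministic machine itself, a single negated $K$ destroys decidability.

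The undecidability proof uses the twin-shuffle form of Post's problem [5]. Its key step is that a requirement of ignorance forces a transition function of the machine to be a permutation, and termination then determines that permutation. Bonatti and Peron [2] also combine well-foundedness with functionality to force a rigid structure, in a logic with converse, nominals and counting.

The decision procedure uses rank annotations as in [19,7] and elimination of types as in [17]. It looks for a finite graph that satisfies forward and backward constraints. Bojańczyk [1] solved such finite-model problems for two-way alternating automata, and the idea of passing through tree models with bounded ranks is his. We give a direct argument, which yields a simple pruning algorithm and a bound on its ranks.

*Organization of the paper.* Section 2 defines the problem, and Section 3 recalls two facts on automata. Section 4 treats the positive fragment. Section 5 proves undecidability. Section 6 presents the Safraless procedure, and Section 7 extends it to several agents. Proofs not given in the main text are in the Appendix.

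## 2 KLTL Realizability by Machines

**Environment model.** An environment is a tuple $\mathcal E=(\mathcal P,\Sigma,\mathcal O,S,S_0,\Delta,\tau,\mathrm{obs})$, where

- $\mathcal P$, $\Sigma$, $\mathcal O$ and $S$ are finite nonempty sets of propositions, controller actions, observations and states;
- $S_0\subseteq S$ is a nonempty set of initial states;
- $\Delta\subseteq S\times\Sigma\times S$ gives each state at least one successor under each action;
- $\tau:S\to2^{\mathcal P}$ and $\mathrm{obs}:S\to\mathcal O$ give the label and the observation of a state.

This is the model of [11,3], with the actions of the environment absorbed into the nondeterminism of $\Delta$.

**Machines.** A machine is a tuple $\mathcal M=(M,\iota,\delta,\lambda)$. Here $M$ is a set of memory states and $\lambda:M\to\Sigma$ selects an action. For $o\in\mathcal O$ and $m\in M$, the nonempty sets $\iota(o)\subseteq M$ and $\delta(m,o)\subseteq M$ contain the possible initial and next memory states. The machine is *finite* if $M$ is. Its *degree* is the supremum of the sizes of the sets $\iota(o)$ and $\delta(m,o)$. It is *deterministic* if its degree is 1, and we then treat $\iota$ and $\delta$ as maps into $M$.

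A *configuration* is a pair $(s,m)\in S\times M$. It is *initial* if $s\in S_0$ and $m\in\iota(\mathrm{obs}(s))$. A *path* is an infinite sequence $(s_0,m_0)(s_1,m_1)\cdots$ such that, for all $i$,
$$(s_i,\lambda(m_i),s_{i+1})\in\Delta\qquad\text{and}\qquad m_{i+1}\in\delta(m_i,\mathrm{obs}(s_{i+1})).$$
A *run* is a path from an initial configuration. A configuration is *reachable* if it lies on a run. A *point* is a pair $(\rho,i)$ of a run and a position.

**The logic KLTL.** Formulas are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\bigcirc\varphi\mid\varphi\,\mathcal U\,\varphi\mid K\varphi .$$
We use the usual abbreviations and write $\hat K\varphi$ for $\neg K\neg\varphi$. A formula is *positive* if every $K$ lies under an even number of negations.

Formulas are evaluated at points. Propositions are read from $\tau$, and the Boolean and temporal operators have their LTL meaning. We compare two readings of $K$.

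- *Memory semantics.* $K\psi$ holds at $(\rho,i)$ if $\psi$ holds at every point $(\rho',j)$ with the same memory state. The positions $i$ and $j$ may differ, since the machine has no clock unless it stores one.
- *Perfect recall* (used for deterministic machines only). $K\psi$ holds at $(\rho,i)$ if $\psi$ holds at every point $(\rho',i)$ such that $\rho$ and $\rho'$ have the same observations up to position $i$.

Unless stated otherwise, we use the memory semantics. The truth of a formula at $(\rho,i)$ then depends only on the suffix of $\rho$ from $i$. We say that $m$ *knows* $\psi$ if $\psi$ holds on every path from every reachable configuration with memory $m$.

**Definition 1.** A machine *realizes* $\varphi$ in $\mathcal E$ if $\varphi$ holds at $(\rho,0)$ for every run $\rho$.

A finite nondeterministic machine can be executed by choosing at random, and it is then correct for every outcome. Ignorance is qualitative, as usual in epistemic logic: a fact that is not known may still be likely.

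**Theorem 1 ([11]).** *Realizability with perfect recall is 2EXPTIME-complete. A formula that is realizable with perfect recall is so by a finite deterministic machine.*

*Example 1.* The environment picks a user $u\in\{0,1,2\}$ and shows it at time 0, the only time at which $\mathit{start}$ holds. All later observations are blank. The proposition $\mathit{member}$ holds throughout the run iff $u\ne0$. The actions are 1 and 2, and $\mathit{served}$ holds at time 1 iff $u=0$ or the first action was $u$.

The formula $\bigcirc(\mathit{served}\wedge\Box\neg K\,\mathit{member})$ is not realizable with perfect recall. A deterministic machine realizes it by serving the user and then moving to a fixed memory state.

The formula $\bigcirc\mathit{served}\wedge\neg K(\mathit{start}\to\mathit{member})$ has no deterministic realization. Its second conjunct forces $\iota(1)=\iota(0)=\iota(2)$, which contradicts the first. A machine of degree 2 realizes it by treating user 0 like user 1 or like user 2.

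One may prefer to count the current observation as part of the local state. Theorems 3 and 5 also hold under that convention (Appendix E).

## 3 Automata and Games

We use two classical facts.

**Fact 1 ([20]).** For every LTL formula $\psi$, one can construct in exponential time a nondeterministic Büchi automaton that accepts the models of $\psi$. It has one initial state and $2^{O(|\psi|)}$ states.

**Fact 2 ([14,4]).** Consider a two-player game of perfect information on a finite graph. Suppose that the infinite plays won by one player are recognized by a nondeterministic Büchi automaton with $n$ states. If the other player wins from some position, then she wins from it with a strategy that has $2^{O(n\log n)}$ memory states.

Fact 2 follows from determinization into parity automata and the positional determinacy of parity games. As in [10], it serves only to prove a numerical bound. The algorithm never determinizes.

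## 4 The Positive Fragment

We first relate the two semantics. The implication from (a) to (b) below belongs to the discussion in [11, Sect. 5], and we include a proof for completeness.

**Theorem 2.** *Consider the following statements.*

- *(a) $\varphi$ is realizable with perfect recall.*
- *(b) $\varphi$ is realized by a finite deterministic machine.*
- *(c) $\varphi$ is realized by some machine, of any size and degree.*

*Then (a) implies (b), and (b) implies (c). If $\varphi$ is positive, the three are equivalent.*

*Proof.* Assume (a), and take a finite deterministic machine given by Theorem 1. Extend its memory with the set $I$ of environment states compatible with the observations so far, maintained by the subset construction. Consider a point with memory $(m,I)$. The configurations found at points with the same observation history are the pairs $(s,(m,I))$ with $s\in I$. These are also exactly the reachable configurations with memory $(m,I)$. The two readings of $K$ therefore range over the same suffixes, and by induction on formulas they agree at every point. This proves (b), and (c) follows trivially.

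Now let $\mathcal M$ realize a positive $\varphi$. Keep one element of each set $\iota(o)$ and $\delta(m,o)$, obtaining a deterministic machine $\mathcal M'$. Every run of $\mathcal M'$ is a run of $\mathcal M$, and points of $\mathcal M'$ with the same observation history have the same memory. So at a point of $\mathcal M'$, the perfect-recall $K$ of $\mathcal M'$ ranges over a subset of the points over which the $K$ of $\mathcal M$ ranges. Put $\varphi$ in negation normal form, using conjunction and the dual of $\mathcal U$. By induction, every subformula true in $\mathcal M$ at a point of $\mathcal M'$ is true there in $\mathcal M'$ with perfect recall. ∎

## 5 Undecidability for Bounded Degree

Let $\varphi_1=(\neg K\,\mathit{secret})\,\mathcal U\,\mathit{goal}$.

**Sketch of the construction.** The environment has two observations, $\mathsf n$ (next) and $\mathsf j$ (jump). On reading $\mathsf{nn}\cdots$, the machine must spell a finite word, so its memory contains a finite list. The secret is false only just after the first jump. Hence every state of the list must also be the target of a jump from the list, and by counting, jumping permutes the list. The environment can then lead the machine back and forth along the list. We arrange that this walk can go on forever unless the permutation exhibits a solution of Post's problem.

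**Twin words.** Let $\Gamma=\{0,1\}$ and $\bar\Gamma=\{\bar0,\bar1\}$, with $\bar{\bar c}=c$. A word over $\Gamma\cup\bar\Gamma$ is a *twin word* if its unbarred letters and its barred letters spell the same word, up to bars.

Take an instance $(u_1,v_1),\dots,(u_n,v_n)$ of Post's correspondence problem, with nonempty words over $\Gamma$. Solvability of such instances is undecidable [16], and indeed $\Sigma^0_1$-complete. The instance has a solution iff the regular language
$$L=\{u_1\bar v_1,\dots,u_n\bar v_n\}^+$$
contains a twin word. Fix a complete deterministic automaton for $L$, with state set $H$ and transitions $h\mapsto h\cdot c$. We may assume that no transition enters its initial state $h_0$.

**The environment.** The actions are $\Sigma=\Gamma\cup\bar\Gamma\cup\{\#\}$, with $\bar\#=\#$. The only initial state is $h_0$. The states and transitions are as follows.

| State | Observation | Successors under action $c$ |
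|---|---|---|
| $h\in H$ | $\mathsf n$ | $\mathsf J_c$ and one more state: $h\cdot c$ if $c\ne\#$; $\top$ if $c=\#$ and $h$ is accepting; $\bot$ otherwise |
| $\mathsf J_{c'}$, $c'\in\Sigma$ | $\mathsf j$ | $\bot$ if $c\neq\overline{c'}$; otherwise $\mathsf C$ if $c'\in\Gamma$, and $\top$ if $c'\notin\Gamma$ |
| $\mathsf A$ | $\mathsf n$ | $\top$ if $c=\#$; otherwise $\mathsf A$, and also $\mathsf B$ if $c\in\Gamma$ |
| $\mathsf B$ | $\mathsf j$ | $\top$ if $c=\#$; otherwise $\mathsf C$ |
| $\mathsf C$ | $\mathsf n$ | $\top$ if $c=\#$; otherwise $\mathsf C$, and also $\mathsf D$ if $c\in\bar\Gamma$ |
| $\mathsf D$ | $\mathsf j$ | the same as for $\mathsf A$ |
| $\top$, $\bot$ | $\mathsf n$ | the state itself |

The proposition $\mathit{goal}$ holds only in $\top$. The proposition $\mathit{secret}$ holds everywhere except in the states $\mathsf J_c$.

**Lemma 1.** *If $L$ contains a twin word, then a finite deterministic machine realizes $\varphi_1$.*

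*Proof.* Let $c_1\cdots c_\ell\in L$ be a twin word, and put $c_{\ell+1}=\#$. The memory states are $m_1,\dots,m_{\ell+1}$, with $m_1$ initial and $\lambda(m_i)=c_i$. Let $y_1,\dots,y_r$ be the states with an unbarred action and $z_1,\dots,z_r$ those with a barred action, both in list order. On $\mathsf n$ the machine moves from $m_i$ to $m_{i+1}$. On $\mathsf j$ it exchanges $y_i$ and $z_i$. Both observations fix $m_{\ell+1}$.

Every memory state occurs together with a state of $H$, and $\mathsf j$ permutes the memory states. So every memory state also occurs with some $\mathsf J_c$, and $\neg K\,\mathit{secret}$ holds at all points.

The state $\bot$ is unreachable, because the word belongs to $L$ and is a twin word. Suppose that a run is at $(\mathsf B,z_i)$. Its next jump, if there is one, leads to $(\mathsf D,y_k)$ with $k>i$. The jump after that leads to $(\mathsf B,z_{k'})$ with $k'\ge k$. Hence each run has finitely many jumps. After the last one the memory advances to $m_{\ell+1}$, and the run reaches $\top$. ∎

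**Lemma 2.** *If a deterministic machine, finite or not, realizes $\varphi_1$, then $L$ contains a twin word.*

*Proof.* Every run reaches $\top$, so $\bot$ is unreachable. Let $m_1=\iota(\mathsf n)$ and $m_{i+1}=\delta(m_i,\mathsf n)$. The run without jumps reaches $\top$. So there is a least $\ell$ with $\lambda(m_{\ell+1})=\#$, and $w=\lambda(m_1)\cdots\lambda(m_\ell)$ belongs to $L$. The states $m_1,\dots,m_{\ell+1}$ are distinct, because they need different numbers of $\mathsf n$-steps to reach the action $\#$. Call their set $M_0$, and let $\pi(m)=\delta(m,\mathsf j)$.

*The map $\pi$ permutes $M_0$.* The reachable configurations in which $\mathit{secret}$ is false are exactly the pairs $(\mathsf J_{\lambda(m)},\pi(m))$ with $m\in M_0$. Each state of $M_0$ occurs before the goal on the run without jumps, so it does not know $\mathit{secret}$. Thus $M_0\subseteq\pi(M_0)$. Since $M_0$ is finite, $\pi$ permutes it.

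As $\bot$ is unreachable, $\lambda(\pi(m))=\overline{\lambda(m)}$ for all $m\in M_0$. So $M_0$ has equally many states with unbarred and with barred actions. List them in order as $y_1,\dots,y_r$ and $z_1,\dots,z_r$. There are permutations $f,g$ of $\{1,\dots,r\}$ such that
$$\pi(y_i)=z_{f(i)}\qquad\text{and}\qquad\pi(z_i)=y_{g(i)}.$$

*If $k>f(i)$, then $g(k)>i$.* Suppose instead that $g(k)\le i$. The environment stays in $H$ until the memory is $y_i$, and jumps, so that the memory becomes $z_{f(i)}$. It advances in $\mathsf C$ until the memory is $z_k$, and jumps to $(\mathsf D,y_{g(k)})$. If $g(k)<i$, it advances in $\mathsf A$ until the memory is $y_i$. It then jumps to $(\mathsf B,z_{f(i)})$. From there it enters $\mathsf C$ again and repeats the same tour forever. This run never reaches $\top$, a contradiction.

Therefore $g$ maps the $r-f(i)$ indices above $f(i)$ injectively to the $r-i$ indices above $i$. So $f(i)\ge i$ for every $i$, and the permutation $f$ is the identity. Hence $\lambda(z_i)=\overline{\lambda(y_i)}$ for all $i$, and $w$ is a twin word. ∎

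Whether a given finite machine realizes a given formula is decidable: evaluate the $K$-subformulas from the inside out by LTL model checking. Together with Lemmas 1 and 2, this gives our first main result.

**Theorem 3.** *The problem of deciding, given an environment, whether a finite deterministic machine realizes $(\neg K\,\mathit{secret})\,\mathcal U\,\mathit{goal}$ is $\Sigma^0_1$-complete. It is also undecidable if infinite deterministic machines are allowed.*

In the environment above, distinct successors of a state under an action have distinct observations. An agent with perfect recall would always know the exact state. The undecidability therefore comes from the obligation to forget.

A bounded amount of nondeterminism does not restore decidability. A specification can force the machine to spend all but one of its choices on moves that end the game. Appendix A gives the construction.

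**Theorem 4.** *For every $d\ge1$ there is a KLTL formula $\varphi_d$ for which the following problem is $\Sigma^0_1$-complete: given an environment, decide whether a finite machine of degree at most $d$ realizes $\varphi_d$.*

## 6 Safraless Procedure for Unrestricted Degree

The counting step of Lemma 2 fails when a memory state may have arbitrarily many successors. One state can then explain the ignorance of many others. We turn this into a decision procedure for finite machines.

**Sketch of the construction.** We summarize each memory state by a *type*, which records what is possible in that state. Claims that something is impossible are enforced by counters that never increase along transitions. Claims that something is possible need witnesses. A possible future needs a path that leaves the memory state. A possible present needs a path that reaches it from an initial configuration. We start from the graph of all types and counter values up to a bound, and delete the nodes that lack a witness.

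**Cells and types.** Fix $\mathcal E$ and $\varphi$. As in [3], introduce a proposition $k_\gamma$ for each subformula $K\gamma$ of $\varphi$. Let $\psi^\flat$ be the LTL formula obtained from $\psi$ by replacing each outermost subformula $K\gamma$ with $k_\gamma$.

For $\gamma=\varphi$, and for each $\gamma$ such that $K\gamma$ occurs in $\varphi$, take a Büchi automaton for $\neg\gamma^\flat$ with initial state $q_\gamma$. Let $Q$, $\eta$ and $F$ be the states, transition function and accepting states of the disjoint union of these automata.

A *cell* is a pair $x=(s,q)\in S\times Q$. It is *accepting* if $q\in F$, and we put $\mathrm{obs}(x)=\mathrm{obs}(s)$. The number of cells is $N=|S|\cdot2^{O(|\varphi|)}$.

A *type* is a triple $t=(a_t,I_t,U_t)$ with $a_t\in\Sigma$, $I_t\subseteq S$ and $U_t\subseteq S\times Q$. The set $I_t$ is meant to contain the possible environment states, and $U_t$ the cells that have no accepting future. The knowledge claimed by $t$ is
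$$\kappa_t=\{k_\gamma\mid I_t\times\{q_\gamma\}\subseteq U_t\}.$$

Write $(s,q)\to_t(s',q')$ if $(s,a_t,s')\in\Delta$ and $q'\in\eta(q,\tau(s)\cup\kappa_t)$. Write $t\xrightarrow{o}t'$ if both of the following hold:

- (T1) if $s\in I_t$, $(s,a_t,s')\in\Delta$ and $\mathrm{obs}(s')=o$, then $s'\in I_{t'}$;
- (T2) if $x\in U_t$, $x\to_t x'$ and $\mathrm{obs}(x')=o$, then $x'\in U_{t'}$.

The type $t$ is *$o$-initial* if $s\in I_t$ and $(s,q_\varphi)\in U_t$ for every $s\in S_0$ with $\mathrm{obs}(s)=o$. A pair $(s,t)$ is a *source* if $s\in S_0$ and $t$ is $\mathrm{obs}(s)$-initial.

**Certificates.** A *typed graph* is a finite or infinite graph whose nodes carry types and whose edges carry observations. An $o$-edge may lead from a node of type $t$ to a node of type $t'$ only if $t\xrightarrow{o}t'$. We apply the notation for types to nodes. Two kinds of paths are used.

- A *state path* is a sequence of pairs $(s_i,u_i)$ such that $(s_i,a_{u_i},s_{i+1})\in\Delta$ and there is an $\mathrm{obs}(s_{i+1})$-edge from $u_i$ to $u_{i+1}$.
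- A *cell path* is a sequence of pairs $(x_i,u_i)$ such that $x_i\to_{u_i}x_{i+1}$ and there is an $\mathrm{obs}(x_{i+1})$-edge from $u_i$ to $u_{i+1}$.

The *weight* of a cell path is the number of its steps that leave an accepting cell. The weight of the graph is the supremum of the weights of the cell paths with $x_0\in U_{u_0}$.

A node $u$ is *supported* if

- (S1) it has an outgoing $o$-edge for every $o\in\mathcal O$;
- (S2) for every $s\in I_u$, some state path, possibly of length 0, leads from a source to $(s,u)$;
- (S3) for every cell $x\notin U_u$, some cell path of infinite weight starts at $(x,u)$.

A *certificate* is a typed graph of finite weight in which every node is supported and which has an $o$-initial node for every $o$. A certificate defines a machine. Its memory states are the nodes, $\lambda(u)=a_u$, the edges give $\delta$, and $\iota(o)$ is the set of $o$-initial nodes.

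**Lemma 3.** *The machine defined by a certificate realizes $\varphi$. Conversely, if a finite machine realizes $\varphi$, then there is a certificate.*

**Pruning.** For $b\in\mathbb N$, let $G_b$ be the following finite typed graph. Its nodes are the pairs $(t,r)$ of a type and a map $r:U_t\to\{0,\dots,b\}$. It has an $o$-edge from $(t,r)$ to $(t',r')$ if $t\xrightarrow{o}t'$ and, whenever $x\in U_t$, $x\to_t x'$ and $\mathrm{obs}(x')=o$,
$$r(x)\ge r'(x'),\quad\text{with strict inequality if $x$ is accepting.}$$
The weight of $G_b$ is at most $b$. Repeatedly delete a node that is not supported in the current graph, and let $W_b$ be the graph that remains. Then $W_b$ is a certificate iff it has an $o$-initial node for every $o$.

**Lemma 4.** *If there is a certificate of weight at most $b$, then $W_b$ is a certificate, and every type of the given certificate occurs in $W_b$.*

It remains to bound $b$. The usual bound for Safraless synthesis does not apply directly, because (S2) asks for predecessors, and predecessors may need larger counters.

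*Example 2.* Take an environment with one observation and states $\mathit{start}$ (initial), $\mathit{wait}$ and $\top$ (absorbing). From the first two states, the action $\mathit{go}$ leads to $\mathit{wait}$ and the action $\mathit{stop}$ leads to $\top$. Let $\mathit{goal}$ hold only in $\top$, and let $\mathit{secret}$ fail only in $\mathit{wait}$.

An infinite machine realizes $\varphi_1$ by picking any natural number and counting down before it stops. No finite machine does. Each memory state used before the goal needs a predecessor that is also used before the goal and plays $\mathit{go}$. In a finite machine this produces a cycle that avoids the goal.

We bound the counters in both directions at once, by a game in which one player asks for forward and backward witnesses (Appendix C).

**Lemma 5.** *There is a computable bound $b^*=|\Sigma|\cdot2^{O(N\log N)}$ with the following property. For every certificate there is a possibly infinite certificate of weight at most $b^*$ that has the same set of types.*

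**Theorem 5.** *A KLTL formula is realized by a finite machine of unrestricted degree iff $W_{b^*}$ is a certificate. In that case $W_{b^*}$ defines such a machine. The problem is 2EXPTIME-complete, and it is in EXPTIME for each fixed formula.*

*Proof.* The equivalence and the construction follow from Lemmas 3, 4 and 5. There are at most $|\Sigma|\,4^N$ types, so $G_{b^*}$ has at most
$$|\Sigma|\,4^N(b^*+1)^N=2^{O(N^2\log(N|\Sigma|))}$$
nodes. Conditions (S1)–(S3) are tests for edges, reachability and accepting cycles. Pruning therefore takes time polynomial in the number of nodes and the size of the input. This gives both upper bounds.

For formulas without $K$, Theorem 2 shows that the problem is ordinary LTL realizability. This is 2EXPTIME-hard [18], even over a fixed set of signals, since signals can be transmitted one after another. ∎

As in [3], the procedure can be run incrementally. Every $b$ for which $W_b$ is a certificate already gives a correct machine. No such bounded procedure exists for deterministic machines.

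**Corollary 1.** *No computable function of the environment bounds the size of a smallest finite deterministic machine realizing $\varphi_1$. Moreover, the existence of such a machine is undecidable even when a finite nondeterministic machine realizing $\varphi_1$ is part of the input.*

*Proof.* A computable bound would allow an exhaustive search. An algorithm for the second problem could be run after the procedure of Theorem 5. Either would contradict Theorem 3. ∎

## 7 Additional Agents

In the prisoners case study of [3], one agent is synthesized and the others are built into the environment. Our procedure allows the specification to speak about the knowledge of such agents too.

Let the machine be agent 0, with its memory as local state. Let agents $1,\dots,k$ have local states $\mathrm{obs}_1(s),\dots,\mathrm{obs}_k(s)$, for given functions $\mathrm{obs}_i$ on $S$. Any finite memory of these agents is part of $s$. No relation between their views is assumed.

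For a nonempty set $A$ of agents, the common knowledge formula $C_A\psi$ holds at a point if $\psi$ holds at all points joined to it by an *$A$-chain*. This is a finite sequence of points in which any two consecutive ones give some agent of $A$ the same local state. Individual knowledge is $K_i=C_{\{i\}}$.

**Theorem 6.** *For LTL extended with the operators $C_A$, arbitrarily nested and negated, realizability by a finite machine of unrestricted degree for agent 0 is 2EXPTIME-complete.*

The proof, in Appendix D, guesses what the fixed agents know and prunes the types compatible with the guess.

## 8 Conclusion

When knowledge refers to the memory of the controller, single-agent KLTL synthesis is undecidable for finite machines of each fixed degree. It is 2EXPTIME-complete for finite machines of unrestricted degree. On the positive fragment, both problems coincide with perfect-recall synthesis.

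Several questions remain. Our undecidability proof needs an eventuality, and we do not know whether deterministic synthesis is decidable for invariants such as $\Box(\mathit{safe}\wedge\neg K\,\mathit{secret})$. We have not treated a reader of the memory who also knows the time, nor quantitative notions of ignorance. The pruning procedure has not been implemented, and it would be useful to find a symbolic representation of $W_b$ comparable to the antichains of [7,3].

## A Machines of Fixed Degree (Proof of Theorem 4)

Membership in $\Sigma^0_1$ is as in Theorem 3, which also covers $d=1$. Let $d\ge2$. We extend the environment $\mathcal E$ of Section 5, whose states and actions we call *old*.

Add actions $\star_1,\dots,\star_{d-1}$. The *class* of $\star_i$ is $i$, and the class of an old action is 0. The class of a memory state is that of its action.

Add a state $[s,i]$ for each old $s$ and each $0\le i<d$, and add a sink. All new states have a new observation $\mathsf e$, satisfy $\mathit{secret}$ and $\mathit{goal}$, and lead only to the sink. Under an action of class $i$, an old state $s$ gains the successor $[s,i]$. This is its only successor when $i>0$.

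The state $[s,i]$ carries a new proposition $p_{\mathrm{obs}(s),i}$. It also carries $\mathit{first}_i$ if $s=h_0$, and $\mathit{quit}$ if $i>0$. Define
$$\chi=\neg K\,\mathit{secret}\ \wedge\bigwedge_{o\in\{\mathsf n,\mathsf j\},\ i<d}\hat K\bigcirc\bigcirc p_{o,i},
\qquad
\varphi_d=\Big(\bigwedge_{i<d}\hat K\,\mathit{first}_i\Big)\wedge\big((\bigcirc\mathit{quit}\vee\chi)\ \mathcal U\ \mathit{goal}\big).$$

**From a twin word to a machine.** Take the machine of Lemma 1 and add one memory state of each positive class. Add these states to $\iota(\mathsf n)$, and to $\delta(m,\mathsf n)$ and $\delta(m,\mathsf j)$ for each old memory state $m$. Set all other values of $\iota$ and $\delta$ equal to the enlarged $\iota(\mathsf n)$. The degree is $d$.

Each $[h_0,i]$ is reachable together with each memory state of $\iota(\mathsf n)$, so the first conjunct holds. A new memory state met before the goal leads at once to $\mathit{quit}$ and $\mathit{goal}$. All runs thus reach the goal, by Lemma 1.

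It remains to check $\chi$ at old memory states. They still do not know $\mathit{secret}$. Each of them occurs with a state of $H$, which has an old successor with either observation $o\in\{\mathsf n,\mathsf j\}$. On that observation the machine can choose any class $i$, after which $p_{o,i}$ can follow.

**From a machine to a twin word.** Let $\mathcal M$ have degree at most $d$ and realize $\varphi_d$. The state $h_0$ occurs only at time 0. So the first conjunct shows that $\iota(\mathsf n)$ contains a state of each class, and hence exactly one of class 0.

Call a finite run prefix *proper* if it avoids $\mathit{goal}$ and uses only memory states of class 0. At the end of a proper prefix, with memory $m$, the formula $\bigcirc\mathit{quit}$ is false on every continuation. So $\chi$ holds there. Hence $\delta(m,\mathsf n)$ and $\delta(m,\mathsf j)$ each contain a state of every class, and exactly one of class 0.

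Define a deterministic machine $\mathcal M'$ on the memory states of class 0. It takes the choice of class 0 wherever there is exactly one, and is arbitrary elsewhere. By induction on length, its goal-free run prefixes in $\mathcal E$ are exactly the proper prefixes. So all its runs reach the goal.

Finally, consider a run prefix of $\mathcal M$ that ends in a non-secret state with memory of class 0. It is proper, because goal states are followed only by goal states, all goal states are secret, and a positive class leads to a goal state. Thus the witnesses of $\neg K\,\mathit{secret}$ for memory states of class 0 survive in $\mathcal M'$. So $\mathcal M'$ realizes $\varphi_1$ in $\mathcal E$, and Lemma 2 applies. ∎

## B Correctness of the Procedure (Proofs of Lemmas 3 and 4)

*Proof of Lemma 3.* Consider the machine defined by a certificate. Its initial configurations are the sources. By (T1) and (S2), its reachable configurations are exactly the pairs $(s,u)$ with $s\in I_u$. By (S3) and finiteness of the weight, a cell path of infinite weight starts at $(x,u)$ iff $x\notin U_u$.

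Label each configuration $(s,u)$ with $\tau(s)\cup\kappa_u$. A cell path of infinite weight from $((s,q_\gamma),u)$ consists of a path from $(s,u)$ and an accepting run, on its labels, of the automaton for $\neg\gamma^\flat$. Therefore
$$(s,q_\gamma)\in U_u\iff\text{the labels of every path from $(s,u)$ satisfy }\gamma^\flat.\tag{1}$$

We claim that $k_\gamma\in\kappa_u$ iff $u$ knows $\gamma$, and argue by induction on the nesting of $K$. By the induction hypothesis, $\gamma$ and $\gamma^\flat$ agree on paths from reachable configurations. The claim then follows from (1) and the definition of $\kappa_u$. Applying (1) to $\varphi$ and the sources shows that the machine realizes $\varphi$.

Conversely, let a finite machine $\mathcal M$ realize $\varphi$. Take its memory states as nodes and $\delta$ as edges. Put $a_m=\lambda(m)$, and let $I_m$ be the set of states $s$ such that $(s,m)$ is reachable. Let $\kappa(m)$ be the set of all $k_\gamma$ such that $m$ knows $\gamma$. An unreachable memory state knows every formula.

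Form cell paths using $\kappa(m)$ in place of $\kappa_m$. Let $U_m$ be the set of cells $x$ such that no cell path of infinite weight starts at $(x,m)$. Then (1) holds for the labels $\tau(s)\cup\kappa(m)$. With these labels, $\gamma$ and $\gamma^\flat$ agree on paths from reachable configurations. So $\kappa_m=\kappa(m)$, and the two notions of cell path coincide.

Conditions (T1), (T2), (S1) and (S3) hold by construction. Every $m\in\iota(o)$ is $o$-initial, because $\mathcal M$ realizes $\varphi$. So initial configurations are sources, which gives (S2). A cell path of weight greater than $N|M|$ repeats a pair with an accepting cell and can be pumped to infinite weight. Hence the weight of the graph is at most $N|M|$. ∎

*Proof of Lemma 4.* Let $u$ be a node of the given certificate, of type $t$. For $x\in U_u$, let $r_u(x)\le b$ be the largest weight of a cell path from $(x,u)$. Put $h(u)=(t,r_u)$.

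Suppose there is an $o$-edge from $u$ to $u'$, and let $x\in U_u$ and $x\to_u x'$ with $\mathrm{obs}(x')=o$. Every cell path from $(x',u')$ can be prefixed by $(x,u)$. So $r_u(x)\ge r_{u'}(x')$, strictly if $x$ is accepting. Thus $h$ maps edges to edges of $G_b$ and preserves types.

It follows that $h$ maps the witnesses for (S1)–(S3) to witnesses inside its image. No node of the image can therefore be the first one of the image to be deleted. So $W_b$ contains the whole image, and in particular an $o$-initial node for every $o$. ∎

## C The Bound on the Weight (Proof of Lemma 5)

Let $G$ be a certificate and $T$ its set of types.

**The game.** Two players, Spoiler and Builder, move between types of $T$. In a round from type $t$, Spoiler asks a question and Builder answers with the next type $t'\in T$. There are three kinds of round.

1. The question is an observation $o$. The answer is a type $t'$ with $t\xrightarrow{o}t'$.
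2. The question is a cell $x\notin U_t$. The answer is a type $t'$ and a cell $x'\notin U_{t'}$ with $x\to_t x'$ and $t\xrightarrow{o}t'$, where $o=\mathrm{obs}(x')$.
3. The question is a state $s\in I_t$ such that $(s,t)$ is not a source. The answer is a type $t'$ and a state $s'\in I_{t'}$ with $(s',a_{t'},s)\in\Delta$ and $t'\xrightarrow{o}t$, where $o=\mathrm{obs}(s)$.

Rounds of kinds 1 and 2 are *forward*, and rounds of kind 3 are *backward*. Spoiler *insists* if his question is the cell or state of the previous answer. Write $t_i$ for the type at the start of round $i$, and $o_i$ for the observation $o$ of that round.

Spoiler wins if Builder cannot answer, or if one of the following holds from some round on.

- (L1) All rounds are of kind 2, Spoiler insists, and no question is an accepting cell.
- (L2) All rounds are backward and Spoiler insists.
- (L3) All rounds are forward, and there are cells $x_i\in U_{t_i}$, accepting for infinitely many $i$, with $x_i\to_{t_i}x_{i+1}$ and $\mathrm{obs}(x_{i+1})=o_i$.
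- (L4) All rounds are backward, and there are cells $x_i\in U_{t_i}$, accepting for infinitely many $i$, with $x_{i+1}\to_{t_{i+1}}x_i$ and $\mathrm{obs}(x_i)=o_i$.

Regard a round, with its two types, its question and its answer, as one letter. A Büchi automaton recognizes each condition by guessing where it starts and then storing one cell or state. Spoiler's objective thus needs $O(N)$ states.

**Builder wins from every type of $T$.** She keeps track of a node of $G$ of the current type. She answers an observation by following an edge given by (S1). She answers a cell by following a cell path given by (S3). All cells of that path lie outside the sets $U$, because $G$ has finite weight. She answers a state by following, backwards, a state path given by (S2). All states of that path lie in the sets $I$, by (T1). As long as Spoiler insists, she stays on the same witness path.

Condition (L1) fails because the chosen cell paths have infinite weight. Condition (L2) fails because the chosen state paths are finite and begin at a source. Each of (L3) and (L4) would give cell paths in $G$ of arbitrarily large weight that start inside the sets $U$, which is impossible.

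By Fact 2, Builder has, from each type of $T$, a winning strategy with at most $\mu=2^{O(N\log N)}$ memory states. Fix such strategies, and put
$$b^*=2\,\mu N\cdot|\Sigma|\,4^N\ \ge\ 2\,\mu N|T|.$$

**The new certificate.** The nodes of $G'$ are the finite sequences of rounds consistent with the fixed strategies. They form a forest, with one root for each type of $T$, and each node carries its current type. A forward round gives an edge from parent to child. A backward round gives an edge from child to parent. In both cases the edge carries the observation of the round. Thus $G'$ is a typed graph whose set of types is $T$. In particular, it has an $o$-initial node for every $o$.

Every node is supported. Questions of kind 1 give (S1). For (S3), let Spoiler ask the cell and insist forever. Since (L1) fails, the answers form a cell path of infinite weight. For (S2), there is nothing to prove if the pair is a source. Otherwise let Spoiler ask the state and insist as long as he may. Since (L2) fails, he reaches a source, and the answers read backwards form the required state path.

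**The weight of $G'$.** Consider a finite cell path that starts inside the sets $U$. By (T2), it stays inside them. Once it has moved from a parent to a child, it cannot move up again, because the only edge between that child and its parent points downwards. The path therefore consists of an ascending part, made of backward rounds, followed by a descending part, made of forward rounds.

Suppose that one of the two parts has weight greater than $\mu N|T|$. Then it contains two distinct nodes with the same type, the same memory state of Builder's strategy, and the same accepting cell. One of these nodes is an ancestor of the other. Spoiler can reach the ancestor and then repeat forever the questions that lead to the descendant, and Builder repeats her answers. The resulting play satisfies (L4) if the part is ascending, and (L3) if it is descending. This contradicts the choice of the strategy. Hence the weight of $G'$ is at most $2\mu N|T|\le b^*$. ∎

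## D Additional Agents (Proof of Theorem 6)

Hardness follows from Theorem 5. For the upper bound, call a subformula $\theta=C_A\gamma$ *external* if $A\ne\{0\}$. Such an $A$ contains an agent $i\ge1$, who cannot distinguish two points with the same environment state. So the truth of $\theta$ at a point depends only on the environment state.

A *guess* consists of a set $R\subseteq S$, meant to be the set of reachable environment states, and a set $R_\theta\subseteq R$ for each external $\theta$. There are at most $2^{|S|(|\varphi|+1)}$ guesses. Given a guess, treat each external $\theta$ as a proposition true exactly in $R_\theta$. Include in $Q$ an automaton for $\neg\gamma^\flat$ for the argument $\gamma$ of every knowledge subformula, external or not. Types and certificates are then defined as before.

Let $T$ be a set of types with $\bigcup_{t\in T}I_t=R$, and let $\theta=C_A\gamma$ be external. Relative to $T$ and $\theta$, we use two notions.

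- Two states of $R$ are *linked* if some agent of $A\setminus\{0\}$ has the same local state in both, or if $0\in A$ and both belong to the same $I_t$ with $t\in T$.
- A type $t$ *refutes* a state $s$ if $s\in I_t$ and $(s,q_\gamma)\notin U_t$.

We say that $T$ *confirms* the guess if $\bigcup_{t\in T}I_t=R$ and, for every external $\theta$, the set $R_\theta$ consists exactly of the states of $R$ that are not connected by links to a state refuted by a type of $T$.

Consider either machine in the proof of Lemma 3, with $T$ the set of types of its memory states and $R=\bigcup_{t\in T}I_t$. Two points are joined by an $A$-chain iff their environment states are connected by links. Indeed, each step of a chain is a link, each link is realized by two points, and points with the same environment state are joined. Once $\gamma$ and $\gamma^\flat$ are known to agree, (1) shows that the refuted states are those at which $\gamma$ fails at some point.

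The induction in Lemma 3 therefore extends to external subformulas. A certificate whose types confirm the guess defines a machine realizing $\varphi$. Conversely, a finite machine realizing $\varphi$ gives such a certificate, for the guess formed by its actual reachable states and truth values.

Call a type $t$ *admissible* if $I_t\subseteq R$ and, for every external $\theta=C_A\gamma$:

- $t$ refutes no state of $R_\theta$;
- if $0\in A$, then $I_t$ is contained in $R_\theta$ or disjoint from it.

If $T$ confirms the guess, all its types are admissible. Every larger set of admissible types then confirms the guess too, since new links do not leave $R_\theta$ and newly refuted states lie outside $R_\theta$.

For each guess, the algorithm prunes the subgraph of $G_{b^*}$ formed by the nodes of admissible type. It accepts if the result is a certificate whose types confirm the guess. This is sound by the extension of Lemma 3. It is complete because Lemma 5 preserves the set of types, and the proof of Lemma 4 applies unchanged to this subgraph. The total time is doubly exponential. ∎

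## E Local States That Include the Observation

Suppose that $K$ ranges over the points with the same memory state and the same current observation. Call this the *variant* semantics.

**Theorem 5.** Encode observations in binary by fresh propositions $p$, and add the conjunct $\Box\bigwedge_p(Kp\vee K\neg p)$ to $\varphi$. In a machine that realizes the new formula, the memory determines the observation, so the two semantics agree. Conversely, a machine that realizes $\varphi$ in the variant semantics realizes the new formula once it also stores the current observation. The formula grows by $O(\log|\mathcal O|)$ symbols, so both upper bounds are preserved. The lower bound does not involve $K$.

**Theorem 3.** Replace each state $s$ by two consecutive states. The first has observation $\mathrm{obs}(s)$, satisfies no proposition, and leads to the second under every action. The second has a fresh blank observation, the label $\tau(s)$, and the outgoing transitions of $s$. Initial states and targets of transitions become first copies.

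At first copies, $\neg K\,\mathit{secret}$ holds and $\mathit{goal}$ fails. At second copies, the variant local state is determined by the memory alone. A deterministic machine for the new environment gives one for the old environment by composing its steps in pairs. A deterministic machine for the old environment gives one for the new by ignoring blanks. So $\varphi_1$ is deterministically realizable in the new environment under the variant semantics iff it is so in the old environment under the memory semantics. Both translations preserve finiteness. ∎
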